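# Lattice Time Search Strategies for Three or More Wiener Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n\ge3$ Wiener processes has a known drift. The processes are observed one at a time, in looks of fixed length $h$, until a look ends with some posterior probability at least $1-\varepsilon>1/2$. Klimko and Yackel left open whether it is optimal to look always at the most likely process. We show that it is not, for every $h>0$ and every prior with all entries in $(0,1-\varepsilon)$. We then determine the loss as $h\to0$ with $n$ and $\varepsilon$ fixed. Under the uniform prior, where the rule is optimal in continuous time, we find the $\sqrt h$ term of the least expected search time. The corresponding term for the rule is exactly $n-1$ times as large. Over all priors, the largest ratio of the rule's expected time to the optimum has exact order $h^{-1/2+2^{1-n}}$.

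## Introduction

We consider the search problem of Posner and Rumsey [10] and Zigangirov [13] in discrete time. Klimko and Yackel [9] argued that, among strategies which switch only after the posterior has moved by a prescribed amount, it is best to search the most likely process. They closed by leaving open the case of discrete time strategies, for which Posner and Rumsey had claimed the same conclusion. They hoped to obtain it by a passage to the limit. Our purpose is to show that this extension is false, and to give sharp bounds on how far it fails.

We first describe the problem. There are $n$ independent Wiener processes $y_1,\dots,y_n$, called targets, each of variance $\sigma^2t$. The correct target has drift $\mu t$ and the others have none. Target $i$ is correct with prior probability $p_i$. We choose units in which $\mu=\sigma=1$.

A *look* is the observation of one target for a time $h$. A *lattice strategy* chooses each target from the earlier observations, possibly with randomization. The search ends with the first look after which some posterior probability is at least $1-\varepsilon$. Throughout, $n\ge3$, $0<\varepsilon<1/2$, and priors satisfy $0<p_i<1-\varepsilon$ for all $i$. We write $V_h(p)$ for the infimum of the expected search time over lattice strategies. We write $M_h(p)$ for the expected search time of the *leader rule*, which always looks at a target of largest posterior probability.

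Much is now known in continuous time. Ernst, Rogers and Zhou [6] found an error in the argument of [9], and gave nonuniform priors for which the leader rule can be beaten. Simchi, Kochman and Sabag [12] recently proved that it is optimal for the uniform prior $p^*$. The optimal time is then the value computed in [10] and [13],

$$V_0=2\Big[(1-2\varepsilon)\log\frac{(n-1)(1-\varepsilon)}{\varepsilon}+(n-2)\Big(1-\frac{n\varepsilon}{n-1}\Big)\Big].$$

The rule is also optimal for a fixed horizon [5]. In discrete time, it maximizes the probability of correct selection after a fixed number of looks [2], and it is optimal to first order as the error probability tends to zero [4].

Our results are as follows. First, $V_h(p)<M_h(p)$ for every $h>0$ and every prior, including $p^*$ (Theorem 3.1). Second, as $h\to0$ with $n$ and $\varepsilon$ fixed,

$$V_h(p^*)=V_0+\frac{\kappa\rho}{n-1}\sqrt h+o(\sqrt h),\qquad M_h(p^*)=V_0+\kappa\rho\sqrt h+o(\sqrt h)$$

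(Theorem 3.2). Here $\rho=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$ and

$$\kappa=2(1-2\varepsilon)+2\varepsilon(1-\varepsilon)\Big[2\log\frac{(n-1)(1-\varepsilon)}{\varepsilon}+\frac{n(n-2)}{n-1}\Big].$$

Third, in the same limit, $\sup_pM_h(p)/V_h(p)$ has exact order $h^{-1/2+2^{1-n}}$ (Theorem 3.3). Thus no constant factor version of the optimality claim holds uniformly in $p$ and $h$.

The last two results have a common cause. A look at an unlikely target moves the leader's posterior by a small step, and small steps waste less when the threshold is crossed.

The constant $\rho$ is the overshoot constant of Chernoff [3] and Siegmund [11]. Controlling an overshoot by choosing stage lengths was studied by Bartroff [1]. Second order efficiency in the choice of experiments, as the sampling cost tends to zero, was studied by Keener [8]. Here all looks have the same length and the error probability is fixed.

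## 2. Preliminaries

Put

$$m=n-1,\qquad A=(1-\varepsilon)/\varepsilon,\qquad b=\log A,\qquad s=\sqrt h .$$

The letters $c$ and $C$ denote positive constants which depend only on $n$ and $\varepsilon$ and may change from line to line.

Let $z$ be a positive multiple of the prior, and write $|z|=\sum z_i$. The weight $Z_i(t)$ starts at $z_i$, satisfies $dZ_i=Z_i\,dy_i$ while $i$ is being searched, and is otherwise constant. The posterior is the martingale $p(t)=Z(t)/|Z(t)|$.

We write $P$ for probability under the prior, $P_i$ for probability given that $i$ is correct, and $P_0$ for probability when no target has drift. On the observations up to time $t$ we have $dP/dP_0=|Z(t)|/|z|$.

A superscript $j$ denotes the value after $j$ looks. Look $j$ multiplies one weight by $e^{\lambda_j}$, where

$$\lambda_j=s\xi_j\pm h/2 . \tag{2.1}$$

The sign is positive exactly when the target searched is correct. The variable $\xi_j$ is standard normal and independent of the past and of the correct target.

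Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the ordered weights. Define

$$x(z)=\log\frac{z_{(1)}}{|z|-z_{(1)}},\qquad d(z)=b-x(z),\qquad \omega(z)=\min\Big(1,\log\frac{z_{(2)}}{z_{(n)}}\Big).$$

Each of these changes by at most $|\lambda_j|$ in look $j$. The search continues while $Z^j$ is in the open cone $\mathcal C=\{d>0\}$. Let $N$ be the number of looks, $T=hN$ the search time, and $\chi=-d(Z^N)$ the overshoot.

**Lemma 2.1.** *Let $h\le1$ and $x(p)<b'\le b$. Let $\tau$ be the first $j$ with $x(p^j)\ge b'$. For any strategy with $\tau<\infty$ a.s., we have $E(x(p^\tau)-b')^2\le Ch$. In particular $E\chi^2\le Ch$ if $N<\infty$ a.s.*

*Proof.* The set $\{x<b'\}$ is an intersection of half spaces. Hence, given the past and the correct target, the next look stays in this set exactly when $\lambda$ lies in an interval containing $0$. The overshoot is at most the distance of $\lambda$ from that interval.

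The normal law has increasing hazard rate. So, given that $\lambda$ passes an endpoint, its excess is stochastically no larger than it would be for an endpoint at $0$. Its conditional second moment is therefore at most $Ch$. Multiply by the probability of crossing at this look, and sum over looks. ∎

**Lemma 2.2.** *(i) Fix $h>0$. Under the leader rule $N$ has a geometric tail, under $P$ and under $P_0$, uniformly in the prior.*

*(ii) For $h\le1$,*

$$c\,d(p)\le V_h(p)\le M_h(p)\le C(d(p)+s). \tag{2.2}$$

*Proof.* A look at the leader with $e^\lambda\ge mA$ ends the search. This gives (i).

For (ii), note that $d(p)$ is comparable to $1-\varepsilon-p_{(1)}$. Let $\varphi(q)=((q-\frac12)^+)^3$. The $p_i^j$ are martingales whose increments have conditional variance at most $Ch$, and $\varphi''$ is bounded on $[0,1]$. So each look raises the conditional mean of $\sum_i\varphi(p_i)$ by at most $Ch$. Hence, for any strategy,

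$$C\,ET\ge\varphi(1-\varepsilon)-\varphi(p_{(1)})\ge c\,d(p).$$

A look at the leader $k$ raises the conditional mean of $p_{(1)}^2$ by at least the variance of the new value of $p_k$. This variance is at least $ch$, since $1/n\le p_k<1-\varepsilon$. Under the leader rule, therefore,

$$c\,ET\le E(p^N_{(1)})^2-p_{(1)}^2\le C(d(p)+E\chi).$$

Lemma 2.1 completes the proof. ∎

We next express the search time through a potential. The inequality $V_h(p^*)\ge V_0$ which results is already contained in [12]. There it is proved from the geometric mean of the posterior, and a potential in likelihood coordinates is used for a Bayes problem. We give a direct derivation because we need the remainder terms.

Let $G_i(v)=\sum_{j\ne i}\min(z_j,v)$, and define

$$u(z)=\sum_{i=1}^n\int_0^{z_i}\Big[\log\frac{G_i(v)}{z_i}+\sum_{j\ne i}\log^+\frac{z_j}{v}\Big]dv. \tag{2.3}$$

This function is symmetric and homogeneous of degree one. For $x\ge-\log m$ and $q=e^x/(1+e^x)$, put

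$$\Phi(x)=2\big[(2q-1)(x+\log m)+(n-2)(nq-1)/m\big].$$

Then $\Phi(b)=V_0$ and $\Phi'(b)=\kappa$. Both $\Phi'$ and $\Phi''$ are bounded, and $\Phi'>0$ on $[0,\infty)$.

**Lemma 2.3.** *(i) The function $u$ is $C^1$, and is $C^2$ in each variable separately. Moreover*

$$z_k^2\,\partial_k^2u=-|z|+g_k(z),\qquad 0\le g_k(z)\le m(z_{(1)}-z_k), \tag{2.4}$$

*where $g_k$ is homogeneous of degree one.*

*(ii) For every positive probability vector $p$, we have $2u(p^*)-2u(p)=\Phi(x(p))+\Delta(p)$, where*

$$c(1-p_{(1)})\,\omega(p)^2\le\Delta(p)\le C\omega(p)^2 . \tag{2.5}$$

*Proof.* Differentiating (2.3) gives the continuous function

$$\partial_ku=\log\frac{G_k(z_k)}{z_k}+\frac{G_k(z_k)}{z_k}-1+\sum_{i:z_i>z_k}\int_{z_k}^{z_i}\Big(\frac1v+\frac1{G_i(v)}\Big)dv. \tag{2.6}$$

If $z_i>z_k$, then $G_i(z_k)=G_k(z_k)$. Using this, a second differentiation gives

$$z_k^2\,\partial_k^2u=-z_k-G_k(z_k)-\sum_{i:z_i>z_k}\int_{z_k}^{z_i}\frac{z_k^2}{G_i(v)^2}\,dv ,$$

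which is again continuous. Since $z_k+G_k(z_k)=|z|-\sum_i(z_i-z_k)^+$, we obtain the identity in (2.4) with

$$g_k(z)=\sum_{i:z_i>z_k}\int_{z_k}^{z_i}\Big(1-\frac{z_k^2}{G_i(v)^2}\Big)dv .$$

In each integral $G_i(v)\ge z_k$. This proves (i).

For (ii), let target 1 be a leader. Let $\bar p$ be obtained from $p$ by replacing $p_2,\dots,p_n$ by their average. For $a\ge1$, direct integration gives

$$u(a,1,\dots,1)=(a+m)\log m+m^2-1-(a-m)\log a .$$

Hence $2u(p^*)-2u(\bar p)=\Phi(x(p))$, and so $\Delta(p)=2u(\bar p)-2u(p)$.

Put $G(v)=\sum_i\min(z_i,v)-v$ and $\nu(v)=\#\{i:z_i>v\}$. Then $G_i(v)=G(v)$ for $v\le z_i$, and $G'=\nu-1$ a.e. So (2.6) reads $\partial_ku=f(z_k)$, where

$$f(t)=\log\frac{G(t)}t+\frac{G(t)}t-1+\int_t^{z_{(1)}}\nu(v)\Big(\frac1v+\frac1{G(v)}\Big)dv .$$

We find $f'(t)=-(G(t)+t)^2/(t^2G(t))$. For $t\le z_{(2)}$ we have $t\le G(t)\le mt$, and therefore $4/t\le-f'(t)\le n^2/t$.

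Along the segment $z=\bar p+a(p-\bar p)$, $0\le a\le1$,

$$\frac{du}{da}=\frac1m\sum_{2\le i<j}(p_i-p_j)\big(f(z_i)-f(z_j)\big).$$

The same expression with $\log$ in place of $f$ is the derivative of $\sum_{j\ge2}z_j\log z_j$. Put $w_j=p_j/(1-p_1)$. Comparing the two sums term by term and integrating, we see that $u(\bar p)-u(p)$ lies between $4$ and $n^2$ times

$$(1-p_1)\sum_{j\ge2}w_j\log(mw_j).$$

By Pinsker's inequality and $\log y\le y-1$, the last sum is comparable to $\sum(w_j-1/m)^2$. This in turn is comparable to $\omega(p)^2$. ∎

**Theorem 2.1.** *Let the prior be $p^*$ and let $h\le1$. Take a lattice strategy with $EN<\infty$, and let $I(t)$ be the target searched at time $t$. For any stopping index $\tau\le N$,*

$$hE\tau=E\Phi(x(p^\tau))+E\Delta(p^\tau)+E\int_0^{h\tau}g_{I(t)}(p(t))\,dt. \tag{2.7}$$

*If at most $J$ looks are made at targets which are not leaders, the last term is at most $m(J+1)h$.*

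*Proof.* Consider one look at $k$, starting from $p$. Under $P_0$ the weight $Z_k$ is a geometric Brownian motion. We apply Itô's formula to $2u(Z)$. The stochastic integral is a martingale, because (2.6) grows at most logarithmically in $z_k$ and $1/z_k$. By (2.4), homogeneity and the change of measure,

$$2Eu(p(h))=2u(p)-h+E\int_0^hg_k(p(t))\,dt .$$

Summing over looks gives (2.7) for $\min(\tau,j)$. Since $\Delta$ is bounded and $|\Phi(x(p^i))|\le C(1+\chi)$ for $i\le N$, we may let $j\to\infty$.

Any look contributes at most $mh$ to the last term. For a look at a leader $k$, note that $p_k(t)$ is a martingale started at $p_{(1)}(0)$, while $p_{(1)}(t)$ is a submartingale. So (2.4) bounds its contribution by $mh\,E[p_{(1)}(h)-p_{(1)}(0)]$. Summed over the whole search, these expected increments are at most $1$. ∎

We conclude this section with the overshoot function of the standard normal random walk. Let $r(y)$ be the expected excess over $y$ when the walk, started at $0$, is first at or above $y$. Thus $r(y)=-y$ for $y\le0$. It is known that $r(y)\to\rho$ as $y\to\infty$ (see [3] and [11, Chapter X]).

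**Lemma 2.4.** *The function $r$ is bounded on $(0,\infty)$. It is the sum of a Lipschitz function and a multiple of the indicator of $(0,\infty)$. If $\xi$ is standard normal and $a$ is a positive integer, then*

$$Er(y-a\xi)\ge r(y)\quad\text{for all }y, \tag{2.8}$$

*with equality when $a=1$ and $y>0$.*

*Proof.* Boundedness follows from the hazard rate argument of Lemma 2.1. Conditioning on the first step gives the stated equality. Hence on $(0,\infty)$ the function $r$ agrees with the normal convolution of a Lipschitz function plus a bounded one, and so is Lipschitz there.

Since $r(y)\ge-y$ everywhere, (2.8) holds for $a=1$ and $y\le0$ as well. Applying the case $a=1$ a total of $a^2$ times gives (2.8). ∎

## 3. Main Results

We first show that the leader rule is never optimal. For $z\in\mathcal C$, let $\ell(z)$ be $|z|$ times its expected number of looks, and put $\ell=0$ off $\mathcal C$. Then $\ell$ is homogeneous of degree one, and

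$$\ell(z)=E_0\sum_{j<N}|Z^j|\le B|z| ,$$

where $B$ is finite by Lemma 2.2(i) and may depend on $h$.

**Lemma 3.1.** *Fix $h>0$. There is $\eta_0>0$ with the following property. Let $z=(z_1,1,v)$, where $v\in(0,\infty)^{n-2}$ and*

$$\eta:=|v|<\eta_0,\qquad A(1+\eta-\eta^2)<z_1<A(1+\eta). \tag{3.1}$$

*Then one look at target 2, followed by the leader rule, has strictly smaller expected time from $z$ than the leader rule.*

*Proof.* Let $L=e^\lambda$ under $P_0$. By (2.1), $E_0[L\psi(1/L)]=E_0\psi(L)$ for any $\psi\ge0$. Homogeneity therefore gives

$$E_0\ell(Lz_1,1,v)=E_0\ell(z_1,L,Lv). \tag{3.2}$$

We must thus show that $E_0\Gamma(L)>0$, where

$$\Gamma(L)=\ell(z_1,L,Lv)-\ell(z_1,L,v).$$

Put $\Lambda=A(2A+1)$ and take $\eta<1/\Lambda$. If $L\le1-\eta^2$ or $L\ge\Lambda$, the second term of $\Gamma$ vanishes, so $\Gamma(L)\ge0$. The range $1-\eta^2<L\le1$ contributes $O(\eta^2)$.

Now fix $L\in(1,\Lambda)$. Run the leader rule under $P_0$ from $(z_1,L,v)$ and from $(z_1,L,Lv)$, using the same factors in both searches. Let $N'$ and $N''$ be the numbers of looks. Let the pair $X^j$ start at $(z_1,L)$, with its larger entry multiplied by the next factor at each step. Let $\beta$ be the first $j$ with $\max X^j\le\Lambda\eta$.

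Up to $\beta$, the two searches have states $(X^j,v)$ and $(X^j,Lv)$ for as long as they last. Before $\beta$ the leader is one of the first two targets, and its posterior is smaller in the second search. Hence $N''\ge\min(N',\beta)$. Comparing the two sums which define $\ell$,

$$\Gamma(L)\ge(L-1)\eta\,E_0\min(N',\beta)-3B\Lambda\eta\,P_0(\beta<N').$$

For every $j$ we have $P_0(\beta<N')\le P_0(N'>j)+P_0(\beta\le j)$. The first term is uniformly small for large $j$, by Lemma 2.2(i). For fixed $j$, the second tends to $0$ uniformly as $\eta\to0$, since $\max X^0\ge1$.

Finally, $\min(N',\beta)\ge1$ when $1<L<A^2$. Altogether,

$$E_0\Gamma(L)\ge\eta\,E_0[L-1;\ 1<L<A^2]-o(\eta),$$

which is positive for small $\eta$. ∎

**Theorem 3.1.** *Let $n\ge3$, $0<\varepsilon<1/2$ and $h>0$. Then $V_h(p)<M_h(p)$ for every prior with all entries in $(0,1-\varepsilon)$.*

*Proof.* Let $\mathcal U\subset\mathcal C$ be the open set of positive multiples and permutations of the vectors (3.1). By Lemma 3.1, it suffices to show that the leader rule enters $\mathcal U$ before stopping with positive probability. We can then improve the rule at its first entrance.

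The ordered weights are continuous functions of the factors $e^{\lambda_j}$, and these factors have positive densities. So we need only exhibit one finite sequence of changes of a leading weight which stays in $\mathcal C$ and ends in $\mathcal U$.

While the weights are not all equal, replace a leading weight by $\max(z_{(n)},z_{(2)}/A)$. The result is in $\mathcal C$: its largest entry is the old $z_{(2)}$, and the others sum to more than $z_{(2)}/A$. Each such move either lowers a weight to the minimum or divides it by at least $A$. After finitely many moves, therefore, all the weights are equal, say to $1$.

Now lower $n-2$ of them, one at a time, to the entries of a vector $v$ as in (3.1). Two weights remain equal to $1$, so we stay in $\mathcal C$. Finally raise one of these two to $z_1$. ∎

We turn to the uniform prior. For small $h$, put

$$K=\log(1/h),\qquad J=\lceil K^3\rceil .$$

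The next lemma describes the last part of the search.

**Lemma 3.2.** *Suppose that $Ks/2\le d(p)\le Ks$ and $\omega(p)\le h^{1/8}$. As $h\to0$, uniformly over such $p$ and over strategies with $N<\infty$ a.s.:*

*(i) $E\chi\ge(\rho/m-o(1))s$;*

*(ii) $E\chi=(\rho/m+o(1))s$ if each of the first $J$ looks is at a least likely target;*

*(iii) $E\chi=(\rho+o(1))s$ if each of the first $J$ looks is at the leader.*

*Proof.* Let $\beta$ be the first $j$ with $|\xi_j|>K$, and put $S=\min(N,J,\beta)$. For small $h$ and $j\le S$, we have $x(p^{j-1})\ge b/2$ and $\omega(p^{j-1})\le2h^{1/8}$.

Put $D_j=d(p^j)/s$. Let $(a_j,\xi_j')=(1,\xi_j)$ if look $j$ is at the leader, and $(a_j,\xi'_j)=(1/m,-\xi_j)$ otherwise. We claim that, for $j\le S$,

$$D_j=D_{j-1}-a_j\xi_j'+R_j,\qquad|R_j|\le Ch^{1/8}(1+\xi_j^2). \tag{3.3}$$

A look at the leader changes its log odds by $\lambda_j$. A look at another target, holding the share $w$ of the remaining weight, changes them by

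$$-\log(1-w+we^{\lambda_j})=-w\lambda_j+O(\lambda_j^2),$$

and here $|w-1/m|\le\omega(p^{j-1})$. The new log odds of the old leader equal $x(p^j)$ if $|\lambda_j|\le b/2$. In any case they differ from it by at most $2|\lambda_j|$, so the difference is always at most $4\lambda_j^2/b$. With (2.1), this proves (3.3).

Next we show that $P(S<N)\to0$. We have $P(\beta\le J)\le2Je^{-K^2/2}\to0$ and $E\sum_{j\le S}|R_j|\le CJh^{1/8}\to0$. So, apart from an event of vanishing probability, $S<N$ forces

$$\sum_{i\le j}a_i\xi_i'<K+1\quad\text{for all }j\le J . \tag{3.4}$$

(After $S$, take $a_j=1$ and fresh normal variables.) Both $a_j$ and the sign are fixed before look $j$. We may therefore regard these sums as the values of a standard Wiener process at the times $\sum_{i\le j}a_i^2$. These times reach $J/m^2$, with gaps at most $1$.

The Wiener process stays below $2K+1$ on $[0,J/m^2]$ with probability $O(K/\sqrt J)$. It rises by more than $K$ above its value at the start of some gap, within that gap, with probability at most $2Je^{-K^2/2}$. Hence the probability of (3.4) tends to $0$.

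Now consider $r(mD_j)$ for $j\le S$. The numbers $D_j$ and $D_{j-1}-a_j\xi'_j$ can lie on different sides of $0$ only if $|R_j|>h^{1/16}$ or $|D_{j-1}-a_j\xi'_j|\le h^{1/16}$. Each event has conditional probability $O(h^{1/16})$. By Lemma 2.4 and (3.3), with expectations conditional on the past,

$$E\,r(mD_j)=E\,r(mD_{j-1}-ma_j\xi_j')+O(h^{1/16}).$$

Since $ma_j$ is $1$ or $m$, (2.8) applies. Summing over $j\le S$,

$$E\,r(mD_S)\ge r(mD_0)-O(Jh^{1/16})=\rho-o(1). \tag{3.5}$$

On $\{S=N\}$ we have $r(mD_S)=m\chi/s$, and on $\{S<N\}$ it is bounded. Also $E[\chi/s;\,S<N]\to0$, by Lemma 2.1 and the Schwarz inequality. Thus $mE\chi/s=Er(mD_S)+o(1)$, and (i) follows.

In case (ii) we always have $ma_j=1$, so (3.5) is an equality up to $o(1)$. In case (iii) we always have $a_j=1$, and the same argument applies to $r(D_j)$. ∎

Let $\tau$ be the first $j$ with $d(p^j)\le Ks$. Let $I^*$ be the strategy which follows the leader rule up to $\tau$, makes each of the next $J$ looks at a least likely target, and then returns to the leader rule.

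**Theorem 3.2.** *Fix $n\ge3$ and $0<\varepsilon<1/2$. As $h\to0$,*

$$V_h(p^*)=V_0+\frac{\kappa\rho}{n-1}\sqrt h+o(\sqrt h),\qquad M_h(p^*)=V_0+\kappa\rho\sqrt h+o(\sqrt h).$$

*The first expansion is attained by $I^*$.*

*Proof.* Apply (2.7) at $N$, expand $\Phi$ about $b$, and use Lemma 2.1. For every strategy with $EN<\infty$ we obtain

$$ET=V_0+\kappa E\chi+E\Delta(p^N)+E\int_0^Tg_{I(t)}(p(t))\,dt+O(h). \tag{3.6}$$

The error term is uniform over strategies, and the third and fourth terms are nonnegative.

Fix a constant $C_0$, and consider strategies with $ET\le V_0+C_0s$. We claim that the event

$$F=\{d(p^\tau)\ge Ks/2,\ \ \omega(p^\tau)\le h^{1/8}\}$$

has probability tending to $1$, uniformly over these strategies. Indeed, $x(p^\tau)\ge b-Ks$, so (2.7) at $\tau$ gives

$$V_0+C_0s\ge hE\tau\ge V_0-CKs+E\Delta(p^\tau).$$

By (2.5), the probability that $d(p^\tau)>0$ and $\omega(p^\tau)>h^{1/8}$ is then $O(Ksh^{-1/4})$. By Lemma 2.1, $P(d(p^\tau)<Ks/2)\le C/K^2$. This proves the claim.

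Now condition on the observations up to $\tau$, and apply Lemma 3.2(i) on $F$. With (3.6), this gives $ET\ge V_0+\kappa\rho s/m-o(s)$. If we take $C_0=\kappa\rho$, this bound is trivial for all other strategies. The lower bound on $V_h(p^*)$ follows.

It remains to evaluate $I^*$ and the leader rule. For both, $EN\le C/h$ by (2.2), and the integral term in (3.6) is $O(Jh)$ by Theorem 2.1.

A look at a leader leaves $\omega$ no larger than the maximum of $|\lambda|$ and its previous value. To see this, note that if the target keeps the lead, then $\omega$ is unchanged. Otherwise all the new trailing weights lie between $\min(z_{(n)},z_{(2)}e^{-|\lambda|})$ and $z_{(2)}$, where $z$ is the old state. Any other look raises $\omega$ by at most $|\lambda|$.

Since $\omega(p^*)=0$, it follows that $\omega(p^N)\le(J+1)\max_{j\le N}|\lambda_j|$. Moreover

$$E\max_{j\le N}\lambda_j^2\le\Big(E\sum_{j\le N}\lambda_j^8\Big)^{1/4}\le C(h^4EN)^{1/4}\le Ch^{3/4}.$$

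So (2.5) gives $E\Delta(p^N)=O(J^2h^{3/4})=o(s)$.

For both strategies, therefore, $ET=V_0+\kappa E\chi+o(s)\le V_0+Cs$. In particular $P(F)\to1$, and the complement of $F$ contributes $o(s)$ to $E\chi$ by Lemma 2.1. Parts (ii) and (iii) of Lemma 3.2 now give the two expansions. ∎

Finally we let the prior vary with $h$. Rank the targets by their current posterior probabilities, breaking ties by index. For $2\le k\le n$, let $\alpha_k$ be the infimum of $EN$ over all priors and all strategies whose first look is at a target of rank at most $k$. In particular $h\alpha_n=\inf_pV_h(p)$.

When target 1 is the leader, the search can end only if the quantity

$$Y=\sum_{i\ge2}Z_i-Z_1/A$$

is nonpositive, and it does end if $Y\le0$ after a look.

**Lemma 3.3.** *For small $h$ and $2\le k\le n$, we have $\alpha_k\ge c\,h^{-2^{1-k}}$.*

*Proof.* If $d(p)\ge b/2$, then $EN\ge c/h$ by (2.2). So assume that $d(p)<b/2$, and label the targets by their initial ranks. We start from $Z(0)=p$ and use induction on $k$.

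Let $k=2$. A look at target 1 with $-2s\le\lambda\le-s$ leaves $d\ge s$. A look at target 2 with $s\le\lambda\le2s$ leaves $d\ge cs$, because $p_2\ge(1-p_1)/m$. Each event has probability at least $c$. By (2.2), $EN\ge cs/h=ch^{-1/2}$.

Let $k\ge3$. By the induction hypothesis, we may assume that the first look is at target $k$. Put $j_0=\lceil h^{-2^{2-k}}\rceil$, so that $\alpha_{k-1}\ge cj_0$ and $j_0\le2/s$. Let $H$ be the event that some look of the search is at a target of current rank less than $k$. Then

$$EN\ge\alpha_{k-1}P(H),\qquad EN\ge j_0P(N>j_0).$$

It therefore suffices to prove

$$P_1(H\cup\{N>j_0\})\ge c\,j_0^{-1/2}, \tag{3.7}$$

since $p_1>1/2$ implies $P\ge P_1/2$.

Say that an *exit* occurs if some $|\log(Z_i(t)/p_i)|$ reaches $b/4$ by time $j_0h$. Each of these logarithms has quadratic variation at most $t$ and drift at most $t/2$ in absolute value. By Doob's inequality, an exit has $P_1$-probability at most $Cj_0h\le Cs$.

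Let $t^*$ be the first of four times: an exit, the start of a look at rank less than $k$, the end of the search, and $j_0h$. Before $t^*$, target 1 is the leader and is not searched, and the target being searched has weight at most $Cp_k$. Hence $Y$, stopped at $t^*$, is a continuous $P_1$-martingale with $d\langle Y\rangle\le Cp_k^2\,dt$.

With probability at least $c$, the first look has $\lambda_1\ge s$ and contains no exit. In that case $Y(h)\ge p_ks$. Represent $Y$ from then on as a time changed Wiener process. It stays positive on $[h,t^*]$ whenever that Wiener process stays positive for a time $Cp_k^2hj_0$. By the reflection principle, this has conditional probability at least $cj_0^{-1/2}$.

If $Y$ stays positive and there is no exit, then $H$ occurs or $N>j_0$. So the left side of (3.7) is at least $cj_0^{-1/2}-Cs$. Since $j_0^{-1/2}\ge\sqrt{s/2}$, this proves (3.7) for small $h$. ∎

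**Lemma 3.4.** *For each $h\le1$ there is a prior $p$ with $V_h(p)\le Ch^{1-2^{1-n}}$.*

*Proof.* Fix $h$. For small $\eta>0$, put

$$z_k=\eta^{k-2}\quad(2\le k\le n),\qquad z_1=A\Big(\sum_{k\ge2}z_k-\eta^{n-1}\Big).$$

Then $z\in\mathcal C$, target 1 is the leader, and $Y(0)=\eta^{n-1}$. We use stages $k=n,n-1,\dots,3$, in this order. Stage $k$ consists of up to $J_k=\lceil h^{-2^{2-k}}\rceil$ looks at target $k$. If the search survives all the stages, we use the leader rule.

Let $\eta\to0$. With probability tending to $1$, the correct target is 1 or 2. After $j$ looks of stage $k$ we then have $Z_k=z_k\exp\Sigma^k_j$, where the $\Sigma^k$ are independent random walks with $N(-h/2,h)$ steps. For each realization of these walks,

$$Y/z_k\to\exp\Sigma^k_j-1 .$$

In the limit, therefore, stage $k$ ends the search as soon as $\Sigma^k$ is negative.

A symmetric random walk with continuous steps stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}\le(j+1)^{-1/2}$, by Sparre Andersen's theorem [7, Chapter XII]. Negative drift only lowers this probability. So, in the limit, a stage $k$ which is reached takes at most $2\sqrt{J_k}$ looks on average, and is survived with probability at most $J_k^{-1/2}$.

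If all the stages are survived, the remaining distance $d$ tends to $0$ with $\eta$. By (2.2), the expected number of further looks is then at most $c_2=Ch^{-1/2}$ in the limit. Define recursively

$$c_k=2\sqrt{J_k}+c_{k-1}/\sqrt{J_k}.$$

Then $c_k\le Ch^{-2^{1-k}}$ by induction. For fixed $h$ the stages have bounded length and $M_h$ is bounded, so bounded convergence gives $\limsup_{\eta\to0}EN\le c_n$. A sufficiently small $\eta$ gives the required prior. ∎

**Theorem 3.3.** *Fix $n\ge3$ and $0<\varepsilon<1/2$. For all sufficiently small $h$,*

$$c\,h^{-1/2+2^{1-n}}\le\sup_p\frac{M_h(p)}{V_h(p)}\le C\,h^{-1/2+2^{1-n}},$$

*where the supremum is over priors with all entries in $(0,1-\varepsilon)$.*

*Proof.* The leader rule begins with a look at rank 1. So $M_h(p)\ge h\alpha_2\ge cs$ for every prior, by Lemma 3.3. The prior of Lemma 3.4 now gives the lower bound.

For the upper bound, (2.2) and Lemma 3.3 give, for every prior,

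$$\frac{M_h(p)}{V_h(p)}\le\frac{C\,d(p)}{c\,d(p)}+\frac{Cs}{c\,h^{1-2^{1-n}}}. \qquad ∎$$

## 4. Remarks and Extensions

The condition $n\ge3$ cannot be dropped. For $n=2$, the identity behind (3.2) shows that a look at either target gives the same law of the next posterior. All strategies then have the same expected time.

In Theorem 3.2, $\kappa/(n-1)\to2\varepsilon(1-\varepsilon)$ as $n\to\infty$. So the optimal coefficient of $\sqrt h$ stays bounded in $n$, while that of the leader rule grows linearly. For $n=10$ and $\varepsilon=0.05$ the two coefficients are about $0.23$ and $2.11$. We do not claim that the error terms are uniform in $n$.

The priors of Lemma 3.4 depend on $h$ and lie very close to the threshold. For them both expected times tend to zero, so the large ratio in Theorem 3.3 is not a large absolute loss.

All three theorems concern the requirement that the posterior reach $1-\varepsilon$ on every path. If only the average error probability is constrained, an overshoot on one path can pay for earlier stopping on another. Our results make no claim about that problem. It also remains to describe an exactly optimal lattice strategy for a fixed $h$.
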